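# Attaining the Covariate Cramér–Rao bound with a sample size independent of the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Tong proposed the inverse of the *Covariate Fisher Information Matrix* (cFIM) $G_f$ as an efficiency standard for high-dimensional estimation. Published guarantees that this standard can be met under general noise require more observations than dimensions. This paper removes that requirement for location families.

For **every** known noise distribution on $R^n$ with finite covariance $\Sigma\ne0$, and every sample size $N$, we prove that the covariance $V_N$ of the Pitman estimator satisfies
$$N\operatorname{Tr}V_N\le \operatorname{Tr}G_t^{-1},\qquad t=C\|\Sigma\|N^{-c}.$$
Here $G_t$ is the cFIM of the noise after Gaussian smoothing with variance $t$, and $C,c$ are absolute constants. The main tool is a *Gaussian Domination Theorem*: however heavy the tails, the Pitman error is sub-Gaussian up to a small residual, uniformly in the dimension.

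For families with bounded covariance and cFIM, we further show that the unsmoothed bound is attained uniformly if and only if the G-entropy per coordinate is equicontinuous under smoothing. We deduce a Bernstein–von Mises theorem, a risk bound under the Manifold Hypothesis, and a version in Hilbert space.

## 1 Introduction

### 1.1 Breaking the Dimension Barrier in the Covariate Cramér–Rao Bound

Cheng and Tong (2025) split the tangent space at a pdf $f$ as $S\oplus S^\perp$, where $S$ is spanned by the coordinates of the Stein score $s=\nabla\log f$. The Fisher–Rao metric on $S$ is the cFIM $G_f=E[ss^T]$, and its trace is the G-entropy $H_G(f)$. When the efficient score is aligned with $s$, they obtain the asymptotic lower bound $G_f^{-1}$, and they propose it as a benchmark for estimators.

A benchmark for high-dimensional data is useful only if it can be reached when $N$ is far smaller than $n$. We settle this question for location families, in which the alignment holds exactly up to sign. Our main inequality is
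$$\operatorname{Tr}G_f^{-1}\ \le\ N\operatorname{Tr}V_N\ \le\ \operatorname{Tr}G_t^{-1},\qquad t=C\|\Sigma\|N^{-c}.\tag{1}$$
The left inequality is the classical one, valid whenever $G_f$ is finite. The right inequality needs only a finite covariance. The noise may be singular, multimodal and heavy-tailed, with arbitrary dependence among its coordinates.

The results are as follows.

(i) The Pitman error is nearly sub-Gaussian after a number of observations that does not depend on $n$ (Theorem 1).

(ii) The smoothed Covariate Cramér–Rao Lower Bound (CRLB) is attained after such a number of observations (Theorem 2).

(iii) When $G_f$ is bounded, the sample size needed to attain the unsmoothed bound is governed by the loss of G-entropy under smoothing with variance of order $1/N$ (Theorem 3).

### 1.2 Finite Dimensional Efficiency Theory

The best equivariant estimator of location is due to Pitman (1939). Port and Stone (1974) related its asymptotic behaviour to the Fisher information, for a fixed distribution. Results in growing dimension usually impose smoothness and take $n$ smaller than $N$. Examples are Koltchinskii and Wahl (2021) for log-concave location families and Katsevich (2025) for the Bernstein–von Mises theorem.

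Gupta, Lee, Price and Valiant (2022) showed that the unsmoothed bound cannot be attained uniformly over distributions, even on the line. They replaced it by the smoothed bound.

The closest work to ours is Gupta, Lee and Price (2023). Under a finite covariance and for $t\le\|\Sigma\|$, their estimator has error at most $(1+\eta)\sqrt{\operatorname{Tr}G_t^{-1}/N}$ plus a deviation term. It requires at least
$$N\gtrsim(\|\Sigma\|/t)^2\operatorname{Tr}(G_t^{-1})/\|G_t^{-1}\|,$$
and the right side is at least $n/2$. Their theorem gives tail bounds and an explicit algorithm, whereas ours concerns mean squared error. Under the same assumption on the noise, ours has no dependence on the dimension.

### 1.3 The Location Family and the Smoothed cFIM

We observe $\theta+X_1,\dots,\theta+X_N$. The $X_i$ are independent copies of a vector $X\in R^n$ with known law, mean zero and covariance $\Sigma\neq0$. Throughout, $Z$ is standard Gaussian, $\|\cdot\|$ is the operator norm, and $\|U\|_2^2=E|U|^2$. The letters $C,c$ denote positive absolute constants that may change from line to line.

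**Definition 1 (Pitman Estimator).** Let $D=(X_i-X_1)_{i\le N}$. A statistic is *invariant* if it is a function of $D$ and of an independent randomization $\omega$. An *equivariant* estimator is the sample mean minus an invariant statistic $F$, so its error is $\Delta=\bar X-F$. The Pitman estimator takes $F=E[\bar X\mid D]$. We write
$$T_N=\sqrt N\,(\bar X-E[\bar X\mid D]),\qquad V_N=\operatorname{Cov}(T_N)/N.$$

Every square-integrable equivariant error satisfies
$$\Delta-E[\Delta\mid D,\omega]=T_N/\sqrt N.\tag{2}$$
Hence $\operatorname{Tr}V_N\le\|\Delta\|_2^2$ and $NV_N\preceq\Sigma$.

**Definition 2 (Smoothed cFIM).** Let $W\sim\mathcal N(0,tI)$ be independent of $X$. Let $f_t$ be the pdf of $Y=X+W$, and let $s_t=\nabla\log f_t$. Put
$$G_t=E[s_t(Y)s_t(Y)^T],\qquad \Lambda_t=\operatorname{Tr}(G_t^{-1}-tI).$$

Tweedie's formula $E[W\mid Y]=-t\,s_t(Y)$ and the Cramér–Rao inequality give
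$$E[s_t(Y)W^T]=-tG_t,\qquad tI-t^2G_t=E\operatorname{Cov}(X\mid Y),\qquad tI\preceq G_t^{-1}\preceq\Sigma+tI.\tag{3}$$
In particular $0\le\Lambda_t\le\operatorname{Tr}\Sigma$.

We say that $G_f$ is *finite* if $X$ has a pdf $f$ with $\sqrt f\in H^1(R^n)$. In that case $s_t(Y)=E[s(X)\mid Y]$, and $G_t\preceq G_u\preceq G_f$ for $u<t$. Also $E[Xs(X)^T]=-I$ and $E[\sum_is(X_i)\mid D]=0$. These identities give the decomposition of the error along $S$ and $S^\perp$:
$$T_N=-G_f^{-1}\frac1{\sqrt N}\sum_is(X_i)+\varepsilon_N,\qquad \operatorname{Cov}(\varepsilon_N)=NV_N-G_f^{-1}\succeq0.\tag{4}$$
This proves the left inequality in (1).

### 1.4 Three Hurdles in High Dimension

1. **The Expansion Hurdle.** The classical argument expands the score around a pilot estimate. That estimate is at distance about $\sqrt{n/N}$ from $\theta$, which is too far for a Taylor expansion. If the pilot error is Gaussian, a Hermite expansion can be used instead (Lemma 4).

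2. **The Pilot Hurdle.** The data do not supply a Gaussian pilot. A weak pilot carries little information, however, and a sub-Gaussian estimate can stand in for it (Lemma 5).

3. **The Tail Hurdle.** The sample mean can be far from sub-Gaussian. For example, let $X$ be uniform on the points $\pm\sqrt n\,e_i$ and let $N\ll n$. Coordinatewise medians repair this example, but general noise has no preferred coordinates. Most of our work goes into a substitute for the median (Theorem 1).

## 2 Gaussian Decomposition of the Noise

### 2.1 The Light Part and the Residual Part

Let $\mathbb H$ be the Hilbert space of centred square-integrable random vectors in $R^n$, with $\langle U,V\rangle=E[U\cdot V]$. The *convex order* $U\preceq_{cx}V$ means that $Eh(U)\le Eh(V)$ for all convex $h$. It suffices to test Lipschitz convex $h$.

**Definition 3 (Light Vectors).** Let $\mathcal K=\{\xi\in\mathbb H:\xi\preceq_{cx}Z\}$. The *width* of $U\in\mathbb H$ is $w(U)=\sup_{\xi\in\mathcal K}\langle U,\xi\rangle$.

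The set $\mathcal K$ is closed, bounded, convex and symmetric. Hence $w$ is a seminorm and $a\mathcal K+b\mathcal K=(a+b)\mathcal K$ for $a,b\ge0$. By Jensen's inequality, $\mathcal K$ is stable under conditional expectations and under orthogonal projections of $R^n$. A sum of $m$ independent members of $\mathcal K$ lies in $\sqrt m\,\mathcal K$. Every $\xi\in r\mathcal K$ satisfies $Ee^{u\cdot\xi}\le e^{r^2|u|^2/2}$.

**Definition 4 (Decomposition at Scale $r$).** Let $\Pi_r$ be the nearest-point projection of $\mathbb H$ onto $r\mathcal K$. Put
$$R_rU=U-\Pi_rU,\qquad \Gamma_r(U)=\tfrac12\|R_rU\|_2^2.$$

This is the projection in convex order studied by Gozlan and Juillet (2020) and by Alfonsi, Corbetta and Jourdain (2020). One may think of $\Pi_r$ as clipping at level $r$, of $R_r$ as thresholding, and of $w$ as an $\ell_1$ norm.

As for any closed convex set, $R_r$ is 1-Lipschitz and $\Gamma_r$ is convex on $\mathbb H$. By (2), every centred equivariant error satisfies
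$$\Gamma_{2r}(T_N)\le\Gamma_r(\sqrt N\Delta).\tag{5}$$

**Lemma 1 (Calculus of the Decomposition).** *Let $U,V\in\mathbb H$ and $r,r'>0$.*

*(i) $\Pi_rU=g(U)$ for a Borel map $g$ determined by $r$ and the law of $U$. The numbers $\Gamma_r(U)$ and $w(U)$ depend on $U$ only through its law. Moreover $\operatorname{Cov}(\Pi_rU)\preceq\operatorname{Cov}(U)$.*

*(ii) If $U-V\in r\mathcal K$, then $\|R_rU-V\|_2^2\le2r\,w(V)$.*

*(iii) $(r-r')\,w(R_rU)\le\Gamma_{r'}(U)-\Gamma_r(U)$. The width $w(R_rU)$ is non-increasing in $r$, and $\Gamma_r(U)=\int_r^\infty w(R_uU)\,du$.*

*(iv) If $E[V\mid U]=0$, then*
$$\tfrac12\|R_r(U+V)-R_rU\|_2^2\le\Gamma_r(U+V)-\Gamma_r(U)\le\tfrac12\|V\|_2^2.$$
*Consequently $\Gamma_r$ is non-decreasing in the convex order.*

### 2.2 Sums of Light Vectors with Small Covariance

A sum of $m$ independent light vectors is light at scale $m^{1/2}$. If their covariance is small, the scale improves to $m^{1/4}$ up to a small defect. For sparse vectors this reflects the rarity of collisions between supports. The next lemma shows that no sparsity is needed.

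**Lemma 2 (Slow Growth of Sums).** *Let $m=k^2$ for an integer $k\ge3$. Let $\xi_1,\dots,\xi_m\in\mathcal K$ have a common law with covariance $Q$, and let $Y\in\mathbb H$. Suppose that $Y,Z,\xi_1,\dots,\xi_m$ are independent. Then for all $a,r>0$,*
$$\Gamma_r\Big(Y+a\sum_{l=1}^m\xi_l\Big)\le\Gamma_r\big(Y+a\sqrt{3k}\,Z\big)+\tfrac12a^2k^3\operatorname{Tr}Q^2.$$

The proof starts from a martingale coupling with log-concave conditional laws, an idea of Hua, Song and Tudose (2026). It then uses martingale embeddings in the manner of Eldan, Mikulincer and Zhai (2020), and the comparison argument of Hajek (1985).

### 2.3 The Gaussian Domination Theorem

Our substitute for the median works one scale at a time. We clip the differences $X_0-X_l$, average them over $l$, and threshold the average. The part of $X_0$ at that scale survives. By Lemma 2, the contribution of the other observations falls below the threshold.

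**Lemma 3 (One Round of Tail Reduction).** *There is an absolute constant $C_0$ with the following property. Let $q\ge2$ be an integer, $m=q^6$ and $r>0$. Some equivariant estimator based on $m+1$ observations has a centred error $\Delta$ with*
$$\Gamma_{qr}\big(\sqrt{m+1}\,\Delta\big)\le C_0\Big(\frac{\Gamma_r(X)}{\log q}+\frac{q\operatorname{Tr}\Sigma^2}{r^2}\Big).$$

The same observations serve at every scale, so the number of scales does not enter the bound. The summation over scales is modelled on real interpolation between a norm and its dual (Lions and Peetre, 1964).

**Theorem 1 (Gaussian Domination).** *There is an absolute constant $C_1$ such that, whenever $\Sigma\preceq I$, $0<\delta\le1/2$ and $N\ge\delta^{-C_1}$, we have*
$$T_N=\xi+\rho,\qquad \xi\preceq_{cx}\delta^{-C_1}Z,\qquad E|\rho|^2\le\delta\operatorname{Tr}\Sigma,$$
*where $\xi$ and $\rho$ are functions of $T_N$.*

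## 3 Attainment of the Covariate CRLB

### 3.1 Efficiency with a Gaussian Pilot

Write $\operatorname{mmse}(U\mid A)=E|U-E[U\mid A]|^2$. Suppose for the moment that we also observe a pilot $\theta-\zeta$, where $\zeta\sim\mathcal N(0,I/p)$ is independent of the sample. Then $\bar X+\zeta$ is observable.

**Lemma 4 (Pilot Inequality).** *If $pt\ge1$, then*
$$\operatorname{mmse}(\bar X\mid D,\bar X+\zeta)\le\frac{\Lambda_t}N+\frac{\kappa_t}{(pt)^2},$$
*where $\kappa_t\le\operatorname{Tr}\Sigma$ depends only on $t$ and the law of $X$. If $G_f$ is finite, then also $\kappa_t\le\frac t2\|G_f\|\operatorname{Tr}G_t^{-1}$.*

The estimator in the proof is a variant of the smoothed one-step estimator of Gupta, Lee and Price (2023).

### 3.2 Removal of the Pilot

**Lemma 5 (Removal of Side Information).** *Let $\Theta$ be a square-integrable random vector, and let $D,A$ be any random vectors. Let $(\xi,\rho)$ be independent of $(\Theta,D,A)$, with $\xi\in\tau\mathcal K$ for some $\tau>0$. Then*
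$$\operatorname{mmse}(\Theta\mid D,\Theta+\xi+\rho)^{1/2}\le\big(\operatorname{mmse}(\Theta\mid D,A)+4\tau^2I(\Theta;A\mid D)\big)^{1/2}+2\|\rho\|_2,$$
*where $I(\Theta;A\mid D)$ is the conditional mutual information.*

This is the $Q$-aggregation inequality of Dai, Rigollet and Zhang (2012), averaged over $\Theta$. We include a proof because we also need the term in $\rho$.

### 3.3 The Attainment Theorem

Combining Theorem 1 with Lemmas 4 and 5 gives the following estimate.

**Lemma 6 (Risk Inequality).** *Put $a=6C_1+2$. If $\Sigma\preceq I$, $0<\epsilon\le1/4$ and $\epsilon^aN\min(1,t)\ge1$, then*
$$N\operatorname{Tr}V_N\le\Lambda_t+C\epsilon\operatorname{Tr}\Sigma+\frac{2\kappa_t}{\epsilon^{2a}Nt^2}.$$

**Theorem 2 (Dimension-Free Attainment).** *For every dimension $n$, every noise law with finite covariance $\Sigma\ne0$, every $N\ge1$ and every $t>0$,*
$$N\operatorname{Tr}V_N\le\operatorname{Tr}(G_t^{-1}-tI)+C\Big(\frac{1+\|\Sigma\|^2/t^2}N\Big)^c\operatorname{Tr}\Sigma.\tag{6}$$
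*In particular, for suitable absolute constants, $N\operatorname{Tr}V_N\le\operatorname{Tr}G_t^{-1}$ whenever $t\ge C\|\Sigma\|N^{-c}$.*

Thus the sample size needed to reach the smoothed standard depends only on the ratio $\|\Sigma\|/t$.

## 4 G-Entropy as the Criterion of Efficiency

### 4.1 The Equivalence Theorem

In this section we assume $\Sigma\preceq I$ and $G_f\preceq LI$. Necessarily $L\ge1$.

**Definition 5 (Excess Risk and G-Entropy Loss).**
$$\mathcal E_f(N)=\frac1n\operatorname{Tr}(NV_N-G_f^{-1}),\qquad \mathcal H_f(t)=\frac{H_G(f)-H_G(f_t)}n.$$

By (4), $\mathcal E_f(N)$ lies in $[0,1]$ and is the variance per coordinate of the residual $\varepsilon_N$.

**Theorem 3 (G-Entropy Criterion).** *For all $N\ge1$ and $0<t\le1$,*
$$\mathcal E_f(N)\le2\mathcal H_f(t)+C\Big(\frac L{Nt}\Big)^c,\qquad \mathcal H_f(t)\le2L^2\big(\mathcal E_f(N)+Nt\big).$$
*Consequently, for any family of such pdfs with a common $L$ and arbitrary dimensions,*
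$$\lim_{N\to\infty}\sup_f\mathcal E_f(N)=0\quad\Longleftrightarrow\quad\lim_{t\to0}\sup_f\mathcal H_f(t)=0.$$

Both inequalities involve the product $Nt$. They therefore identify $1/N$ as the smoothing variance that matters for $N$ observations.

### 4.2 Lipschitz Scores and the Posterior Distribution

**Corollary 1 (Lipschitz Scores).** *If $f>0$, $\Sigma\preceq I$ and $\nabla\log f$ is $L$-Lipschitz, then $\mathcal E_f(N)\le C(L^3/N)^c$ in every dimension.*

No log-concavity is assumed.

**Corollary 2 (Bernstein–von Mises Theorem).** *Let $\pi_N$ be the posterior of $\theta$ under the flat prior, and let $\hat\theta$ be the Pitman estimator. Then*
$$\frac1nE\,D_{KL}\big(\pi_N\,\|\,\mathcal N(\hat\theta,(NG_f)^{-1})\big)\le\frac L2\,\mathcal E_f(N).$$

Relative entropy per coordinate does not control total variation. In exchange, this approximation requires no relation between $N$ and $n$.

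## 5 The Manifold Hypothesis and the Infinite Dimensional Case

**Corollary 3 (Risk under the Manifold Hypothesis).** *Suppose $E\operatorname{dist}(X,\mathcal M)^2\le\delta^2$ for a set $\mathcal M$ of at most $e^H$ points. Then*
$$N\operatorname{Tr}V_N\le2\delta^2+8\|\Sigma\|H+CN^{-c}\operatorname{Tr}\Sigma.$$

For data near a $d$-dimensional manifold, one takes $\mathcal M$ to be a net, and $H$ is $d$ times a logarithmic factor. The corresponding quantity for the sample mean is $\operatorname{Tr}\Sigma$, which can be as large as $n\|\Sigma\|$ when the manifold is curved.

**Corollary 4 (Hilbert Space).** *Let $X$ take values in a separable Hilbert space, with $E|X|^2<\infty$. Let $\Lambda_t^{(n)}$ be the value of $\Lambda_t$ for its first $n$ coordinates in an orthonormal basis. Then (6) holds with its first term replaced by $\liminf_n\Lambda_t^{(n)}$.*

## 6 Conclusions and future research

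We have established three facts about location families with known noise.

1. A finite covariance makes the Pitman error nearly sub-Gaussian, at a sample size independent of the dimension.
2. The smoothed Covariate CRLB is attained at such a sample size, for every noise law with finite covariance.
3. When the covariance and the cFIM are bounded, the G-entropy decides exactly when the smoothing can be removed uniformly.

### 6.1 Future Direction 1: The Optimal Exponent

Our proof gives a very small exponent $c$. The best exponent in (1) is open.

### 6.2 Future Direction 2: Computation and Other Losses

The intermediate estimators in our proof are not computationally practical. It is open whether (1) can be achieved with polynomially many evaluations of the smoothed scores. Our results concern total mean squared error, and we make no claim for a single coordinate or for sharp tail probabilities.

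## 7 Appendix 1: Proofs of Lemmas and Theorems

Besides standard facts on Itô calculus, Hermite expansions and mutual information, we use four published results.

- **Strassen (1965).** If $U\preceq_{cx}U'$, the two vectors can be coupled so that $E[U'\mid U]=U$.
- **Caffarelli (2000).** Suppose a probability measure has a log-concave density with respect to the standard Gaussian measure $\gamma$. Then it is the image of $\gamma$ under a 1-Lipschitz gradient of a convex function.
- **De Bruijn's identity (Stam, 1959).** If $\Sigma$ and $G_f$ are finite, then $I(Z;X+\sqrt uZ)=\frac12\int_0^u\operatorname{Tr}G_v\,dv$.
- **Gross (1975).** If $g$ is the pdf of $\mathcal N(b,B)$ and $\pi$ is a pdf with finite Fisher information, then $D_{KL}(\pi\|g)\le\frac12E_\pi|B^{1/2}\nabla\log(\pi/g)|^2$.

**Proof of Lemma 1:**

The projection satisfies $\langle R_rU,\xi-\Pi_rU\rangle\le0$ for all $\xi\in r\mathcal K$. We call this the projection inequality. It implies $\langle R_rU,\Pi_rU\rangle=r\,w(R_rU)$.

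1. **Part (i).** The vector $E[\Pi_rU\mid U]$ lies in $r\mathcal K$ and is at least as close to $U$ as $\Pi_rU$. So the two are equal. The minimization can thus be restricted to functions of $U$, where it depends only on the law. The same restriction is possible in the definition of $w$.

   For a unit vector $v$, apply the projection inequality to $\xi=(I-vv^T)\Pi_rU$. This gives $E(v\cdot\Pi_rU)^2\le E[(v\cdot U)(v\cdot\Pi_rU)]$. The Cauchy–Schwarz inequality then gives the covariance bound.

2. **Part (ii).** Put $\eta=U-V$, so that $R_rU-V=\eta-\Pi_rU\in2r\mathcal K$. Then
$$\|R_rU-V\|_2^2=\langle R_rU-V,\eta-\Pi_rU\rangle\le-\langle V,\eta-\Pi_rU\rangle\le2r\,w(V).$$

3. **Part (iii).** We have
$$\Gamma_{r'}(U)-\Gamma_r(U)\ge\langle R_rU,R_{r'}U-R_rU\rangle=\langle R_rU,\Pi_rU-\Pi_{r'}U\rangle\ge(r-r')\,w(R_rU).$$
   So $r\mapsto\Gamma_r(U)$ is convex with subgradient $-w(R_rU)$. It remains to show that $\Gamma_r(U)\to0$ as $r\to\infty$.

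   A centred scalar variable bounded by $b$ is dominated in convex order by $b\operatorname{sign}(Z_1)$, and hence by $b\sqrt{\pi/2}\,Z_1$. Summing over coordinates, every bounded member of $\mathbb H$ lies in some $r\mathcal K$. Such vectors are dense in $\mathbb H$.

4. **Part (iv).** By (i), $\langle R_rU,V\rangle=0$. The upper bound follows from $\Gamma_r(U+V)\le\frac12\|R_rU+V\|_2^2$. For the lower bound, expand the square:
$$\Gamma_r(U+V)-\Gamma_r(U)=\tfrac12\|R_r(U+V)-R_rU\|_2^2+\langle R_rU,\Pi_rU-\Pi_r(U+V)\rangle.$$
   The last term is non-negative. Monotonicity in convex order follows from Strassen's theorem and (i). ∎

**Proof of Lemma 2:**

1. **Reduction.** Both sides are continuous under $L^2$ approximation of the $\xi_l$. Condition on a finite partition and multiply by $1-\eta$, with $\eta>0$ small. We may therefore assume that $\xi_l\in(1-\eta)\mathcal K$ takes finitely many values $x_i$, with probabilities $p_i>0$.

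2. **A log-concave coupling.** For $u_i\in R^n$ and $c_i\in R$, consider
$$\Phi=E\log\sum_ip_ie^{u_i\cdot Z+c_i}-\sum_ip_i(u_i\cdot x_i+c_i).$$
   Adding a common vector to all the $(u_i,c_i)$ leaves $\Phi$ unchanged. We may thus restrict to the subspace $\sum_ip_i(u_i,c_i)=0$.

   On that subspace $h(z)=\max_i(u_i\cdot z+c_i)$ is non-negative, and
$$\sum_ip_iu_i\cdot x_i\le(1-\eta)Eh\big(\xi_1/(1-\eta)\big)\le(1-\eta)Eh(Z).$$
   Hence $\Phi\ge\eta Eh(Z)+\log\min_ip_i$. On the subspace, $Eh(Z)$ is continuous, positively homogeneous, and positive away from the origin. So $\Phi$ has a minimizer.

   The first-order conditions say that
$$\nu_i(dz)=\frac{e^{u_i\cdot z+c_i}}{\sum_jp_je^{u_j\cdot z+c_j}}\,\gamma(dz)$$
   is a probability measure with mean $x_i$. Clearly $\sum_ip_i\nu_i=\gamma$, and $d\nu_i/d\gamma$ is log-concave. By Caffarelli's theorem, $\nu_i$ is the image of $\gamma$ under a Lipschitz map $\varphi_{x_i}$ with symmetric Jacobian $0\preceq\nabla\varphi_{x_i}\preceq I$.

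3. **Martingale representation.** Take standard Brownian motions $B^1,\dots,B^k,B'$, independent of each other and of everything else. The vectors $Z_l=\varphi_{\xi_l}(B_1^l)$ for $l\le k$ are independent and standard Gaussian. The Clark–Ocone formula gives
$$Z_l=\xi_l+\int_0^1A_u^l\,dB_u^l,\qquad A_u^l=E[\nabla\varphi_{\xi_l}(B_1^l)\mid\xi_l,B_u^l].$$
   Here $0\preceq A_u^l\preceq I$, and $\bar A=EA_u^l$ does not depend on $u$ or $l$. By the Itô isometry,
$$I-Q=\int_0^1E(A_u^l)^2\,du\preceq\bar A.$$
   The matrices $J_u^l=I-(A_u^l)^2$ are independent across $l$, and
$$0\preceq J_u^l\preceq I,\qquad EJ_u^l\preceq2(I-\bar A)\preceq2Q.$$

4. **The matrices $J^l$ rarely overlap.** Fix $u$. The non-zero eigenvalues of $\sum_lJ^l$ are those of the block matrix with entries $(J^l)^{1/2}(J^{l'})^{1/2}$. The block-diagonal part of this matrix is at most $I$. Let $O$ be its off-diagonal part. Since $(x-1)_+\le x^2/4$,
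$$\operatorname{Tr}\Big(\sum_lJ^l-2I\Big)_+\le\operatorname{Tr}(O-I)_+\le\tfrac14\operatorname{Tr}O^2=\tfrac14\sum_{l\ne l'}\operatorname{Tr}(J^lJ^{l'}).$$
   The expectation of the right side is at most $k^2\operatorname{Tr}Q^2$. Therefore
$$V=\int_0^1\Big(\sum_lJ_u^l-2I\Big)_+^{1/2}dB'_u$$
   satisfies $\|V\|_2^2\le k^2\operatorname{Tr}Q^2$. It has conditional mean zero given $Y$ and all the $Z_l$.

5. **Comparison.** The vector $\sum_{l\le k}(Z_l-\xi_l)+V$ is the terminal value of a martingale $M_u$ with $M_0=0$. Its covariation rate is
$$kI-\sum_lJ_u^l+\Big(\sum_lJ_u^l-2I\Big)_+\succeq(k-2)I.$$
   For a convex Lipschitz $h$, put $h_u(x)=Eh\big(x+a\sqrt{(k-2)(1-u)}\,Z\big)$. Each $h_u$ is convex. By Itô's formula, $h_u(Y+a\sum_{l\le k}\xi_l+aM_u)$ is a submartingale. Thus
$$Y+a\sum_{l\le k}\xi_l+a\sqrt{k-2}\,Z\ \preceq_{cx}\ Y+a\sum_{l\le k}Z_l+aV.$$
   Lemma 1(iv) now gives
$$\Gamma_r\Big(Y+a\sum_{l\le k}\xi_l+a\sqrt{k-2}\,Z\Big)\le\Gamma_r(Y+a\sqrt k\,Z)+\tfrac12a^2k^2\operatorname{Tr}Q^2.\tag{7}$$

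6. **Iteration.** Add an independent $a\sqrt{k-2}\,Z$ to $Y+a\sum_{l\le m}\xi_l$. This does not decrease $\Gamma_r$. Split the summands into $k$ groups of size $k$ and apply (7) to each group in turn. At each step, the remaining groups and the surplus Gaussian noise are included in $Y$.

   Each step removes one group and adds $2a^2$ to the Gaussian variance. The final variance is $(3k-2)a^2\le3ka^2$, and the total defect is $\frac12a^2k^3\operatorname{Tr}Q^2$. ∎

**Proof of Lemma 3:**

The statement is trivial if $X=0$. Otherwise let $\mathcal A>0$ denote the bracket on its right side. Number the noise vectors $X_0,\dots,X_m$, and let $Z_0$ be an independent standard Gaussian vector. No constant $C$ below depends on $q$.

1. **Choice of scales.** Put $r_j=q^jr_0$ and $e_j=r_jw(R_{r_j}X)$ for $j\ge0$. By Lemma 1(iii),
$$\int_r^{qr}\sum_{j\ge0}e_j\,\frac{dr_0}{r_0}=\Gamma_r(X).$$
   We can therefore fix $r_0\in[r,qr]$ with $\sum_je_j\le\Gamma_r(X)/\log q$. Write $e_j'=e_j+e_{j+1}$, and define
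$$\xi_{j,l}=\Pi_{r_j}X_l,\qquad \xi_j=\xi_{j,0},\qquad \bar\xi_j=\frac1m\sum_{l=1}^m\xi_{j,l}.$$
   The part of $X_0$ at scale $j$ is $B_j=\xi_{j+1}-\xi_j=R_{r_j}X_0-R_{r_{j+1}}X_0$. These two expressions show that
$$B_j\in2r_{j+1}\mathcal K,\qquad w(B_j)\le2e_j/r_j,\qquad\text{and hence}\qquad \|B_j\|_2^2\le4qe_j.\tag{8}$$

2. **Clipping the differences.** By Lemma 1(i), the statistic
$$P_j=\frac1m\sum_{l=1}^m\Pi_{2r_{j+1}}(X_0-X_l)\in2r_{j+1}\mathcal K$$
   is invariant. Apply Lemma 1(ii) to $U=X_0-X_l$ and $V=R_{r_{j+1}}X_0-R_{r_{j+1}}X_l$. We obtain
$$\big\|\Pi_{2r_{j+1}}(X_0-X_l)-(\xi_{j+1}-\xi_{j+1,l})\big\|_2^2\le8e_{j+1}.$$
   Given $X_0$, these $m$ discrepancies are i.i.d. Let $\alpha_j$ be their conditional mean. Then
$$P_j=\xi_{j+1}+\alpha_j-\bar\xi_{j+1}+\beta_j,\qquad \|\alpha_j\|_2^2\le8e_{j+1},\qquad \|\beta_j\|_2^2\le8e_{j+1}/m.\tag{9}$$

3. **Thresholding.** Define
$$Y_j=\xi_{j+1}+\alpha_j+r_jZ_0,\qquad F_j=R_{4r_j}(P_j+r_jZ_0),\qquad F_j^\circ=R_{4r_j}Y_j.$$
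   The statistic $F_j$ is invariant, and $F_j^\circ$ is a function of $(X_0,Z_0)$ alone. We have $Y_j-\alpha_j-B_j=\xi_j+r_jZ_0\in4r_j\mathcal K$. By Lemma 1(ii), (8) and the Lipschitz property of $R_{4r_j}$,
$$\|F_j^\circ-B_j\|_2^2\le\big(\|\alpha_j\|_2+4\sqrt{e_j}\big)^2\le Ce_j'.\tag{10}$$

4. **The other observations have little effect.** In this step write $R=R_{4r_j}$ and $\Gamma=\Gamma_{4r_j}$. Apply Lemma 2 to the vectors $-\xi_{j+1,l}/r_{j+1}$, with $k=q^3$, $a=r_{j+1}/m$ and $Y=Y_j$. Their covariance is at most $\Sigma/r_{j+1}^2$ by Lemma 1(i). Together with Lemma 1(iv), this gives
$$\tfrac12\|R(Y_j-\bar\xi_{j+1})-RY_j\|_2^2\le\Gamma(Y_j+\tau Z)-\Gamma(Y_j)+\frac{q\operatorname{Tr}\Sigma^2}{2mr_j^2},\qquad \tau^2=\frac{3r_j^2}{qm}.$$
   The function $\chi(u)=\Gamma(\xi_{j+1}+\alpha_j+uZ_0)$ is convex and non-negative. Since $\xi_j+2r_jZ_0\in4r_j\mathcal K$, we have $\chi(2r_j)\le\frac12\|B_j+\alpha_j\|_2^2\le Cqe_j'$. By convexity on $[r_j,2r_j]$,
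$$\Gamma(Y_j+\tau Z)-\Gamma(Y_j)=\chi\Big(\sqrt{r_j^2+\tau^2}\Big)-\chi(r_j)\le\frac{\tau^2}{2r_j^2}\,\chi(2r_j)\le\frac{Ce_j'}m.$$
   Finally, $P_j+r_jZ_0=Y_j-\bar\xi_{j+1}+\beta_j$. So (9) yields
$$m\|F_j-F_j^\circ\|_2^2\le Ce_j'+Cq\operatorname{Tr}\Sigma^2/r_j^2.\tag{11}$$

5. **Distant scales are nearly orthogonal.** We claim that each of $B_j,F_j,F_j^\circ$ lies in $5r_{j+1}\mathcal K$ and has width at most $Cqe_j'/r_j$. For $B_j$ this is (8).

   The inclusions for $F_j$ and $F_j^\circ$ hold because $P_j$ and $E[P_j\mid X_0]=\xi_{j+1}+\alpha_j$ lie in $2r_{j+1}\mathcal K$. For the width of $F_j$, note that $\xi_j-\bar\xi_j+r_jZ_0\in3r_j\mathcal K$. By Lemma 1(iii), (8) and (9),
$$r_jw(F_j)\le\Gamma_{3r_j}(P_j+r_jZ_0)\le\tfrac12\|B_j-(\bar\xi_{j+1}-\bar\xi_j)+\alpha_j+\beta_j\|_2^2\le Cqe_j'.$$
   Likewise $r_jw(F_j^\circ)\le\frac12\|B_j+\alpha_j\|_2^2\le Cqe_j'$. This proves the claim.

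   Let $(U_j)$ be either of the sequences $(F_j-F_j^\circ)$ and $(F_j^\circ-B_j)$. For $i<j$, the claim gives
$$|\langle U_i,U_j\rangle|\le10r_{i+1}w(U_j)\le Cq^{2-(j-i)}e_j'.$$
   Use this bound when $j-i\ge8$, and the Cauchy–Schwarz inequality otherwise. Since $m=q^6$, for every $J$ we get
$$\Big\|\sum_{j<J}U_j\Big\|_2^2\le15\sum_j\|U_j\|_2^2+\frac Cm\sum_je_j'.\tag{12}$$

6. **The estimator.** Choose $J$ with $\|R_{r_J}X\|_2^2\le\mathcal A$. Put $F=\sum_{j<J}F_j$ and $F^\circ=\sum_{j<J}F_j^\circ$. Since $\sum_{j<J}B_j=R_{r_0}X_0-R_{r_J}X_0$, estimates (10)–(12) give
$$\|R_{r_0}X_0-F^\circ\|_2^2\le C\mathcal A,\qquad \|F^\circ-F\|_2^2\le C\mathcal A/m.$$
   Let each $X_i$ in turn play the role of $X_0$, with its own independent Gaussian vector. This defines $F^{(i)}$ and $F^{\circ(i)}$ for $0\le i\le m$. Subtract the invariant average of the $F^{(i)}$ from the sample mean. The error $\Delta$ of this estimator is centred, and
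$$(m+1)\Delta=\sum_i\Pi_{r_0}X_i+\sum_i\big(R_{r_0}X_i-F^{\circ(i)}\big)+\sum_i\big(F^{\circ(i)}-F^{(i)}\big).$$
   The first sum lies in $\sqrt{m+1}\,qr\mathcal K$. The second has independent centred terms, so its squared norm is at most $C(m+1)\mathcal A$. The third obeys the same bound by the triangle inequality. Dividing by $\sqrt{m+1}$ proves the lemma. ∎

**Proof of Theorem 1:**

1. **A recursion.** Fix $q$ with $C_0/\log q\le1/4$, and put $b=q^6+1$. Split $bN$ observations into $b$ blocks of size $N$. The Pitman estimators of the blocks, multiplied by $\sqrt N$, form a location sample with noise $T_N$. Its covariance is at most $\Sigma\preceq I$. Apply Lemma 3 to this sample and then use (5):
$$\Gamma_{2qr}(T_{bN})\le\tfrac14\Gamma_r(T_N)+C_0q\operatorname{Tr}\Sigma/r^2.$$
   Put $\varrho_i=2\sqrt{C_0q}\,(2q)^i$. Starting from $T_1=X$, induction gives $\Gamma_{\varrho_i}(T_{b^i})\le2^{-i}\operatorname{Tr}\Sigma$.

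2. **General sample sizes.** Let $N\ge b^i$. Average the Pitman estimators of $\lfloor N/b^i\rfloor$ disjoint blocks of size $b^i$. Together these blocks contain at least $N/2$ observations. The light parts of their errors are independent, and so are the centred residual parts. By (5),
$$\Gamma_{2\sqrt2\varrho_i}(T_N)\le2^{1-i}\operatorname{Tr}\Sigma.$$

3. **Choice of $i$.** Take $i=\lceil\log_2(4/\delta)\rceil\le4\log_2(1/\delta)$. Both $b^i$ and $2\sqrt2\varrho_i$ are then at most $\delta^{-C_1}$ for an absolute $C_1$. Let $\xi$ and $\rho$ be the light and residual parts of $T_N$ at scale $\delta^{-C_1}$. ∎

**Proof of Lemma 4:**

1. **The estimator.** Put $W_i=\zeta+W_i'$, where the $W_i'\sim\mathcal N(0,(t-1/p)I)$ are independent of each other and of everything else. The vectors $Y_i=X_i+W_i$ are functions of $D$, $\bar X+\zeta$ and this randomization.

   Let $\psi=-G_t^{-1}s_t$, and estimate $\bar X$ by the average of $Y_i-\psi(Y_i)$. The error is the average of $U_i=\psi(Y_i)-W_i$. By (3),
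$$EU_i=0,\qquad E[U_iW_i^T]=0,\qquad E|U_i|^2=\Lambda_t.$$

2. **The cross terms.** Let $\Phi(W_i)=E[U_i\mid W_i]$ and $\kappa_t=\|\Phi(W_i)\|_2^2\le\Lambda_t\le\operatorname{Tr}\Sigma$. The Hermite components $\Phi_k$ of $\Phi$ under $\mathcal N(0,tI)$ vanish for $k=0,1$. For $i\ne j$, the Gaussian vectors $W_i$ and $W_j$ have correlation $1/(pt)$. Mehler's formula gives
$$E[U_i\cdot U_j]=E[\Phi(W_i)\cdot\Phi(W_j)]=\sum_{k\ge2}(pt)^{-k}\|\Phi_k\|_2^2\le\frac{\kappa_t}{(pt)^2}.$$
   This proves the inequality.

3. **Finite cFIM.** Let $g$ be a smooth scalar function with compact support, and put $\Psi(x)=Eg(X+x)$. Then $\nabla\Psi(x)=-E[g(X+x)s(X)]$, so $|\nabla\Psi(x)|^2\le\|G_f\|Eg(X+x)^2$. Hence
$$2\sum_{k\ge2}\|\Psi_k\|_2^2\le\sum_kk\|\Psi_k\|_2^2=tE|\nabla\Psi(W)|^2\le t\|G_f\|Eg(X+W)^2.$$
   The inequality between the two ends extends by density to all $g\in L^2(f_t)$. Summing it over the coordinates of $\psi$ gives the second bound on $\kappa_t$. ∎

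**Proof of Lemma 5:**

1. **Reduction.** Let $\hat A$ be a function of $(D,A)$ with finitely many values $a_i\in R^n$. Such functions approximate $E[\Theta\mid D,A]$ in $L^2$, and $I(\Theta;\hat A\mid D)\le I(\Theta;A\mid D)$. Let $\pi$ be the law of $\hat A$ given $D$, and let $\lambda^*$ be its law given $(D,\Theta)$.

2. **The aggregate.** For a probability vector $\lambda$, put $a_\lambda=\sum_i\lambda_ia_i$ and $v(\lambda)=\sum_i\lambda_i|a_i-a_\lambda|^2$. Let $\lambda(y)$ be the unique minimizer of
$$Q_y(\lambda)=|a_\lambda-y|^2+\tfrac12v(\lambda)+4\tau^2D_{KL}(\lambda\|\pi).$$
   The function $Q_y(\lambda)-\frac12|a_\lambda|^2$ is convex in $\lambda$. Therefore
$$Q_y(\lambda)\ge Q_y(\lambda(y))+\tfrac12|a_\lambda-a_{\lambda(y)}|^2.\tag{13}$$
   Apply (13) at $y$ with $\lambda=\lambda(y')$, and at $y'$ with $\lambda=\lambda(y)$. Adding the two shows that $y\mapsto a_{\lambda(y)}$ is 2-Lipschitz.

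3. **The risk without $\rho$.** Take $y=\Theta+\xi$ and $\hat\lambda=\lambda(y)$. Apply (13) with $\lambda=\lambda^*$ and rearrange:
$$|a_{\hat\lambda}-\Theta|^2\le\sum_i\lambda_i^*|a_i-\Theta|^2+4\tau^2D_{KL}(\lambda^*\|\pi)+\Big[\sum_i\hat\lambda_ib_i-4\tau^2D_{KL}(\hat\lambda\|\pi)\Big],$$
   where $b_i=2\xi\cdot(a_i-a_{\lambda^*})-\frac12|a_i-a_{\lambda^*}|^2$.

   By the Gibbs variational principle, the bracket is at most $4\tau^2\log\sum_i\pi_ie^{b_i/(4\tau^2)}$. Since $\xi\in\tau\mathcal K$ is independent of $(D,\Theta)$, we have $E[e^{b_i/(4\tau^2)}\mid D,\Theta]\le1$. By Jensen's inequality, the bracket has non-positive expectation. Thus
$$E|a_{\hat\lambda}-\Theta|^2\le E|\hat A-\Theta|^2+4\tau^2I(\Theta;\hat A\mid D).$$

4. **The perturbation.** Replacing $y$ by $\Theta+\xi+\rho$ moves the aggregate by at most $2|\rho|$. Now let $\hat A$ tend to $E[\Theta\mid D,A]$. ∎

**Proof of Lemma 6:**

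1. **Splitting the sample.** Use two parts, of sizes $N_2=\lceil\epsilon N\rceil$ and $N_1=N-N_2\ge(1-2\epsilon)N$. Let $\Theta$ be the mean of the noise vectors in the first part, and let $D_1$ be their differences.

   The hypothesis gives $N_2\ge\epsilon^{-3C_1}$. By Theorem 1 with $\delta=\epsilon^3$, the Pitman error of the second part can be written as $-(\xi+\rho)$, where
$$\xi\in\tau\mathcal K,\qquad \tau^2=\epsilon^{-6C_1}/N_2,\qquad \|\rho\|_2^2\le\epsilon^2\operatorname{Tr}\Sigma/N.$$
   The vector $\Theta+\xi+\rho$ is a difference of two equivariant estimators, so it is invariant. Hence $\operatorname{Tr}V_N\le\operatorname{mmse}(\Theta\mid D_1,\Theta+\xi+\rho)$.

2. **The pilot.** Put $p=\epsilon^aN$ and $A=\Theta+\zeta$, with an independent $\zeta\sim\mathcal N(0,I/p)$. Then $I(\Theta;A\mid D_1)\le\frac p2E|\Theta|^2=p\operatorname{Tr}\Sigma/(2N_1)$. Consequently
$$4\tau^2I(\Theta;A\mid D_1)\le2\epsilon\operatorname{Tr}\Sigma/N_1.$$

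3. **Conclusion.** Lemmas 4 and 5 give
$$\sqrt{N\operatorname{Tr}V_N}\le\Big(\frac{\Lambda_t+2\epsilon\operatorname{Tr}\Sigma}{1-2\epsilon}+\frac{\kappa_t}{\epsilon^{2a}Nt^2}\Big)^{1/2}+2\epsilon\sqrt{\operatorname{Tr}\Sigma}.$$
   Square both sides, using $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$ and $\Lambda_t\le\operatorname{Tr}\Sigma$. ∎

**Proof of Theorem 2:**

By scaling, assume $\|\Sigma\|=1$. Put $c=1/(2a+1)$ and $\epsilon=((1+t^{-2})/N)^c$. If $\epsilon>1/4$, then (6) follows from $NV_N\preceq\Sigma$. Otherwise $\epsilon^aN\ge1+t^{-2}\ge\max(1,1/t)$, so Lemma 6 applies. Its last term is at most $2\epsilon\operatorname{Tr}\Sigma$, which proves (6).

If $t\ge N^{-1/4}$, the last term of (6) is at most $2CN^{-c/2}n$. When also $t\ge2CN^{-c/2}$, this is at most $\operatorname{Tr}(tI)$. This proves the second assertion, and with it (1). ∎

**Proof of Theorem 3:**

1. **The first inequality.** By (3) and Lemma 4, $\kappa_t\le tLn$. Put $\epsilon=(L/(Nt))^{1/(2a+1)}$. If $\epsilon>1/4$, use $\mathcal E_f(N)\le1$. Otherwise $\epsilon^aNt\ge L\ge1$, and Lemma 6 gives $N\operatorname{Tr}V_N\le\operatorname{Tr}G_t^{-1}+C\epsilon n$. Since $\|G_t^{-1}\|\le2$, $\|G_f^{-1}\|\le1$ and $G_f\succeq G_t$,
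$$\operatorname{Tr}(G_t^{-1}-G_f^{-1})=\operatorname{Tr}\big(G_t^{-1}(G_f-G_t)G_f^{-1}\big)\le2n\mathcal H_f(t).$$

2. **An information bound.** Give $\theta$ the prior $\mathcal N(0,uI)$. The observations are conditionally independent given $\theta$. By de Bruijn's identity, their mutual information with $\theta$ is at most $\frac N2\int_0^u\operatorname{Tr}G_v\,dv$.

   The best linear predictor of $\theta$ from the Pitman estimator has error covariance $(u^{-1}I+V_N^{-1})^{-1}$. Gaussian laws maximize entropy for a given covariance, so the same mutual information is at least $\frac12\log\det(I+uV_N^{-1})$. Put $B=NV_N$. By (4), $B^{-1}\preceq G_f\preceq LI$. Thus
$$\int_0^u\operatorname{Tr}G_v\,dv\ge\frac1N\log\det(I+uNB^{-1})\ge u\operatorname{Tr}B^{-1}-\tfrac12u^2NL^2n.$$

3. **The second inequality.** We have
$$\operatorname{Tr}(G_f-B^{-1})=\operatorname{Tr}\big(G_f(B-G_f^{-1})B^{-1}\big)\le L^2n\,\mathcal E_f(N).$$
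   Therefore $u^{-1}\int_0^u\mathcal H_f(v)\,dv\le L^2(\mathcal E_f(N)+uN/2)$. Take $u=2t$, and use that $\mathcal H_f$ is non-negative and non-decreasing.

4. **The equivalence.** In the first inequality let $N\to\infty$ and then $t\to0$. In the second take these limits in the opposite order. ∎

**Proof of Corollary 1:**

Integration by parts gives $G_f=-E\nabla s(X)\preceq LI$. Since $s_t(Y)=E[s(X)\mid Y]$,
$$n\mathcal H_f(t)=E|s(X)-s_t(Y)|^2\le E|s(X)-s(Y)|^2\le L^2tn.$$
Apply Theorem 3 with $t=(NL)^{-1/2}$, and recall that $\mathcal E_f(N)\le1$. ∎

**Proof of Corollary 2:**

Up to a translation and a reflection, $\pi_N$ is the law of $\bar X$ given $D$. The score of this conditional law is $\sum_is(X_i)$. By (4), its score relative to $\mathcal N(E[\bar X\mid D],(NG_f)^{-1})$ is $\sqrt N\,G_f\varepsilon_N$. Gross's inequality bounds the expected divergence by $\frac12E|G_f^{1/2}\varepsilon_N|^2\le\frac12Ln\,\mathcal E_f(N)$. ∎

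**Proof of Corollary 3:**

Take $t=\|\Sigma\|$. Apply Lemma 5 with $\Theta=X$, $\xi=W$, $\rho=0$, $D$ constant, and $A$ a nearest point of $\mathcal M$ to $X$. This gives $\operatorname{mmse}(X\mid Y)\le\delta^2+4tH$. By (3),
$$\Lambda_t=t^{-1}\operatorname{Tr}\big(G_t^{-1}E\operatorname{Cov}(X\mid Y)\big)\le2\operatorname{mmse}(X\mid Y).$$
Now apply (6). ∎

**Proof of Corollary 4:**

Estimate the first $n$ coordinates by their Pitman estimator, and the others by the sample mean. Apply (6) to the first part. The risk of the second part tends to zero as $n\to\infty$. Identity (2) remains valid in Hilbert space and gives the result. ∎
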